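\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\U{\mathcal{U}}
\def\V{\mathcal{V}}
\def\O{\mathcal{O}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\P{\mathbb{P}}
\def\ee{{\bf e}}
\def\uu{{\bf u}}
\def\bb{{\bf b}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\tr{\operatorname{tr}}
\def\re{\operatorname{Re}}

\title{\bf Real Cubic Roots of Third Order Tensors:\\ Existence and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qi, Hu, Zhang and Chen defined the cubic power of a real third order tensor, and asked whether cubic roots exist and are unique. We prove that, for all dimensions, almost every real tensor has an odd number of real cubic roots, and hence has at least one. For two families of dimensions we obtain exponential lower bounds. If $2\le m\le n$, then almost every $2\times m\times n$ tensor has at least $3^{\lfloor m/2\rfloor}$ real cubic roots, although some tensors of that size have none. If $d\ge mn$, then every $d\times m\times n$ tensor whose first unfolding has rank $mn$ has a real cubic root, and almost every one has at least $3^{\lfloor m/3\rfloor\lfloor n/3\rfloor}$. For $2\times2\times2$ tensors the first bound is attained on an open set, and there is an open set of symmetric tensors without a real symmetric cubic root.
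\end{abstract}

\section{Introduction}

In order to extend the Gelfand formula from matrices to tensors, Qi, Hu, Zhang and Chen \cite{QHZC} defined the cubic power $\A^3=F(\A)$ of $\A=(a_{ijk})\in\R^{d_1\times d_2\times d_3}$ by
\begin{equation}\label{cube}
F(\A)_{ijk}=\sum_{s=1}^{d_1}\sum_{p=1}^{d_2}\sum_{q=1}^{d_3}a_{ipq}a_{sjq}a_{spk}.
\end{equation}
In Section 6 of their paper, they asked whether this operation can be inverted: does the equation $\A^3=\B$ have a real solution for every $\B$, and is the solution unique? We call every real solution a \emph{cubic root} of $\B$. If one dimension is $1$, then (\ref{cube}) is the matrix map $A\mapsto AA^\top A$, and the singular value decomposition gives exactly one root. We know of no earlier work on the remaining cases.

An odd homogeneous polynomial map of $\R^N$ which vanishes only at the origin is onto, by Borsuk's theorem. A related parity argument gives real eigenvectors of tensors \cite{CS13}. However, as soon as all dimensions are at least $2$, there are nonzero tensors with $\A^3=\O$ \cite[Example 6.4]{QHZC}. Then Borsuk's theorem does not apply, and roots may escape to infinity. In this paper, we study how much of existence and uniqueness survives.

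In the next section, we prove that almost every tensor has an odd number of cubic roots, whatever the dimensions are. The same holds for the powers of higher odd order tensors proposed in \cite{QHZC}.

Section 3 contains two facts about Betti numbers which are used in both lower bounds.

In Section 4, we treat $2\times m\times n$ tensors with $2\le m\le n$. A nonzero tensor of this size whose cube is zero has no cubic root, so ``almost every'' cannot be improved to ``every''. On the other hand, almost every such tensor has at least $3^{\lfloor m/2\rfloor}$ cubic roots. Thus uniqueness fails almost everywhere in these spaces. We deduce that an open set of $n\times n\times n$ tensors has at least $3^{\lfloor n/2\rfloor}$ roots. For $2\times2\times2$ tensors, we show that the bound is sharp, and that the existence theorem has no symmetric version.

In Section 5, we treat $d\times m\times n$ tensors with $d\ge mn$. Here a full rank unfolding guarantees a root, and almost every tensor has at least $3^{\lfloor m/3\rfloor\lfloor n/3\rfloor}$ roots. Section 6 lists what remains open.

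The topological tools are classical. Fixed points of $2$-groups yield Borsuk--Ulam theorems \cite{Cr22} and parity statements on projective varieties \cite{Ha16}, and equivariant resolution is used to follow fixed points along rational maps in \cite{RY00}. Dimca and Papadima \cite{DP03} related the degree of a complex gradient map to the topology of a generic hyperplane section; Lemma \ref{morse} is a real statement in that spirit. Topological lower bounds for the number of real solutions of other polynomial systems are due to Eremenko and Gabrielov \cite{EG02} and to Soprunova and Sottile \cite{SS06}.

Tensors are real and are written in calligraphic letters, with $\O$ the zero tensor. We write $[n]=\{1,\dots,n\}$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. For a complex matrix $Z$, we put $Z^*=\bar Z^\top$. ``Almost every'' means outside a semialgebraic set of lower dimension. For standard facts on semialgebraic sets we refer to \cite{BCR}. We put
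$$T(\A)=\langle\A,F(\A)\rangle=\sum a_{ijk}a_{ipq}a_{sjq}a_{spk}.$$
This is the tetrahedral invariant of tensor models \cite{CT16}. Its four factors play the same role, so
\begin{equation}\label{grad}
\nabla T=4F.
\end{equation}
Since $T$ is invariant under permutations of the three modes, the order of the dimensions is immaterial.

\section{Existence of Cubic Roots}

The idea is that $F$ commutes with a large group of sign changes, and that no line preserved by this group is killed by $F$. Modulo $2$, the zeros of $F$ are then invisible.

Let $K=(\mathbb Z/2)^r$. We regard the characters of $K$ as the linear forms in $H^*(BK;\mathbb F_2)=\mathbb F_2[t_1,\dots,t_r]$. We use the following localization formula; see \cite{KS79} and \cite[Chapter 5]{AP93}. Suppose that $K$ acts smoothly, with finitely many fixed points, on a closed manifold $M$ of dimension $\nu$, and let $L$ be a real $K$-line bundle on $M$. At a fixed point $p$, let $\lambda_p$ be the character of $L_p$, and let $\tau_{p,1},\dots,\tau_{p,\nu}$ be the characters of the tangent space. Then, in $\mathbb F_2(t_1,\dots,t_r)$,
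\begin{equation}\label{loc}
w_1(L)^\nu[M]=\sum_{p\in M^K}\frac{\lambda_p^\nu}{\tau_{p,1}\cdots\tau_{p,\nu}}.
\end{equation}

\begin{proposition}\label{odd}
Suppose that $K$ acts diagonally on $\R^N$, and that the coordinate vectors $\ee_1,\dots,\ee_N$ have pairwise distinct characters. Let $\Phi:\R^N\to\R^N$ be a $K$-equivariant homogeneous polynomial map of odd degree, with $\Phi(\ee_\alpha)=\ee_\alpha$ for all $\alpha\in[N]$. Then almost every $\bb\in\R^N$ is a regular value of $\Phi$ and has a finite, odd number of preimages.
\end{proposition}
{\bf Proof} The case $N=1$ is clear, so let $\nu=N-1\ge1$. The map $\Phi$ defines a rational self-map of $\P^\nu$ over $\R$. Let $S\subset\P^\nu$ be the common zero locus of the components of $\Phi$. The closure of the graph is an irreducible projective variety with a $K$-action. Over $\P^\nu\setminus S$ it is isomorphic to $\P^\nu\setminus S$.

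Take a functorial resolution of this variety \cite[Theorem 3.36]{Ko07}. It is an isomorphism over the smooth locus, and the action of $K$ lifts to it. Its real points form a closed $K$-manifold $M$ of dimension $\nu$. The two projections give smooth equivariant maps
$$\pi,\ g:M\to\R\P^\nu.$$
The set $E=\pi^{-1}(S(\R))$ has dimension less than $\nu$. The map $\pi$ identifies $M\setminus E$ with $\R\P^\nu\setminus S(\R)$, and on this set $g([\x])=[\Phi(\x)]$.

Since the characters are distinct, the fixed points in $\R\P^\nu$ are exactly the points $[\ee_\alpha]$. None of them lies in $S$. As $\pi$ sends fixed points to fixed points, $M^K$ consists of the $N$ points $p_\alpha=\pi^{-1}([\ee_\alpha])$. The tangent representations at $p_\alpha$ and $[\ee_\alpha]$ are isomorphic, and $g(p_\alpha)=[\ee_\alpha]$.

Let $\gamma$ be the tautological line bundle on $\R\P^\nu$. By the last paragraph, the right side of (\ref{loc}) is the same for $(M,g^*\gamma)$ and for $(\R\P^\nu,\gamma)$. Hence
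$$\big(g^*w_1(\gamma)^\nu\big)[M]=w_1(\gamma)^\nu[\R\P^\nu]=1.$$
Thus $g$ has degree one modulo $2$, and every regular value of $g$ has an odd number of preimages.

For almost every $\bb$, the point $[\bb]$ is a regular value of $g$ and is not in $g(E)$. Then there is an odd number of real lines $[\x]$ for which $\Phi(\x)$ is a nonzero multiple of $\bb$. Since $\Phi$ has odd degree, each of them contains exactly one solution of $\Phi(\x)=\bb$. At such a solution, $D\Phi(\x)$ maps $\R\x$ onto $\R\bb$. The induced map $\R^N/\R\x\to\R^N/\R\bb$ is the derivative of $g$, which is invertible. So $D\Phi(\x)$ is invertible.
\qed

\begin{theorem}\label{exist}
Let $d_1,d_2,d_3$ be positive integers. Almost every $\B\in\R^{d_1\times d_2\times d_3}$ is a regular value of $F$ and has a finite, odd number of cubic roots.
\end{theorem}
{\bf Proof} Let $K=\{\pm1\}^{d_1}\times\{\pm1\}^{d_2}\times\{\pm1\}^{d_3}$ act by $a_{ijk}\mapsto\sigma_i\sigma'_j\sigma''_ka_{ijk}$. Different coordinate tensors have different characters. Each summation index in (\ref{cube}) occurs twice in the same mode, so $F$ is equivariant. Each coordinate tensor equals its own cube. Now apply Proposition \ref{odd}.
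\qed

\subsection{Higher Powers and Higher Orders}

The hypotheses of Proposition \ref{odd} are preserved by iteration. Hence, for each $r\ge1$, the equation $\A^{3^r}=\B$ has an odd number of real solutions for almost every $\B$.

They also hold for any contraction of an odd number of copies of a $k$th order tensor in which each mode has one free index, and each summation index occurs twice in the same mode. This covers both fifth powers in \cite[Subsection 6.1]{QHZC}, and their analogues in every odd order. For each such power, almost every real tensor has an odd number of real roots.

\section{Betti Numbers of Cones}

For semialgebraic sets $U\subset Y$, let
$$\beta(Y,U)=\sum_i\dim H_i(Y,U;\mathbb F_2),\qquad \beta(Y)=\beta(Y,\emptyset).$$
If $Y$ is contractible and $U$ is nonempty, then $\beta(Y,U)=\beta(U)-1$.

The first fact we need is the Smith--Floyd inequality \cite[Chapter III]{Br72}. If a finite $2$-group $K$ acts linearly and preserves $Y$ and $U$, then the fixed point sets satisfy
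\begin{equation}\label{smith}
\beta(Y,U)\ge\beta(Y^K,U^K).
\end{equation}
When $U$ is not closed in $Y$, one applies it to the mapping cylinder of the inclusion.

The second fact is a standard product formula of Thom--Sebastiani type. A cone is a set which is invariant under multiplication by positive numbers.

\begin{lemma}\label{prod}
For $l\in[r]$, let $Y_l$ be a semialgebraic cone, and let $\psi_l$ be a real homogeneous polynomial of degree $k\ge1$ on it. Let $Y=Y_1\times\cdots\times Y_r$ and $U=\{\x\in Y:\sum_l\psi_l(\x_l)<0\}$. Then
$$\beta(Y,U)=\prod_{l=1}^r\beta\big(Y_l,\{\psi_l<0\}\big).$$
\end{lemma}
{\bf Proof} Let $\mu(\x)=-\min_l\psi_l(\x_l)$ and $U'=\{\x\in Y:\mu(\x)>0\}$. Then $U\subset U'$. On $U'$, put
$$s_l=\left(\frac{\mu}{\max\{\mu,\,2r\psi_l(\x_l)\}}\right)^{1/k},$$
and consider the homotopy $\x_l\mapsto(1-t+ts_l)\x_l$, $0\le t\le1$. It increases no $\psi_l$, so it preserves both $U$ and $U'$. At $t=1$, the sum of the $\psi_l$ is at most $-\mu+\mu/2<0$. Hence the inclusion $U\subset U'$ is a homotopy equivalence. The K\"unneth formula for open pairs gives the stated value for $\beta(Y,U')$.
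\qed

\section{Tensors with Two Slices}

Let $A_i=(a_{ijk})_{j,k}$ be the slices of $\A$. By (\ref{cube}), the slices of $\A^3$ are
\begin{equation}\label{slice}
F(\A)_i=\sum_sA_sA_i^\top A_s.
\end{equation}
In this section $2\le m\le n$. We identify $\A\in\R^{2\times m\times n}$ with $Z=A_1+\mathrm iA_2\in\C^{m\times n}$, and put $P=ZZ^\top$ and $Q=Z^\top Z$. Since $2(A_1YA_1+A_2YA_2)=ZY\bar Z+\bar ZYZ$ for every $n\times m$ matrix $Y$, we have
\begin{equation}\label{complex}
F(Z)=\tfrac12(P\bar Z+\bar ZQ),\qquad T(Z)=\tfrac12\big(\|P\|^2+\|Q\|^2\big).
\end{equation}
Thus $T\ge0$, and $T$ and $F$ have the same zero set
$$\Sigma=\{Z\in\C^{m\times n}:ZZ^\top=0,\ Z^\top Z=0\}.$$
Let $\uu=(1,-\mathrm i)^\top/\sqrt2$. For $m=n=2$, the set $\Sigma$ is the union of the four complex lines spanned by
\begin{equation}\label{lines}
\uu\uu^\top,\quad \uu\bar\uu^\top,\quad \bar\uu\uu^\top,\quad \bar\uu\bar\uu^\top.
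\end{equation}
Adding zero rows and columns shows that $\Sigma\ne\{0\}$ for all $m,n\ge2$. We first show that Theorem \ref{exist} has exceptions.

\begin{theorem}\label{none}
Suppose that $\B\in\R^{2\times m\times n}$, $\B\ne\O$ and $\B^3=\O$. Then $\B$ has no cubic root.
\end{theorem}
{\bf Proof} Let $W\in\Sigma$ represent $\B$, and suppose that $W=F(Z)$. Let $\Pi$ be the Hermitian projector onto the column space $L$ of $W$. Then $\Pi^\top=\bar\Pi$ is the projector onto $\bar L$, which is orthogonal to $L$ because $W^\top W=0$. Hence $E=I-\Pi+\Pi^\top$ is Hermitian positive semidefinite, $EW=0$, and $E+E^\top=2I$. By (\ref{complex}),
$$0=2\tr(Z^*EW)=\tr(EPP^*)+\tr(Z^*E\bar ZQ).$$
Since $Q$ is symmetric, we may replace $Z^*E\bar Z$ by its symmetric part, which is $Z^*\bar Z=Q^*$. Thus
$$0=\tr(EPP^*)+\|Q\|^2.$$
Both terms are nonnegative, so $Q=0$. The same argument for $W^\top=F(Z^\top)$ gives $P=0$. Then $W=0$, a contradiction.
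\qed

The set $\Sigma$ also forces a generic tensor to have many roots.

\begin{lemma}\label{morse}
For almost every $\B\in\R^{2\times m\times n}$, the number of cubic roots of $\B$ is at least $\beta(\Lambda)-1$, where $\Lambda=\{\A\in\Sigma:\langle\B,\A\rangle=1\}$.
\end{lemma}
{\bf Proof} We may assume that $\Lambda\neq\emptyset$, and that $\B$ is as in Theorem \ref{exist}. Let $h$ be the restriction of $T$ to the hyperplane $\langle\B,\A\rangle=1$.

\emph{Critical points.} Let $\A$ be a critical point of $h$ with $h(\A)=\lambda>0$. By (\ref{grad}), $F(\A)=\lambda\B$. So $\lambda^{-1/3}\A$ is a cubic root of $\B$, and different critical points give different roots. This critical point is nondegenerate. Indeed, a null vector $\V$ of its Hessian satisfies $\langle\B,\V\rangle=0$ and $DF(\A)\V\in\R\B$. Since $DF(\A)$ is invertible and $DF(\A)\A=3\lambda\B$, we get $\V\in\R\A$, and then $\V=\O$.

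\emph{Behaviour at infinity.} Let $N=2mn$. For $\|\U\|=1$, let $G(\U)=F(\U)-T(\U)\U$. This is one quarter of the gradient of $T$ on the unit sphere. The semialgebraic set
$$\Theta=\big\{\big(\U,\,G(\U)/\|G(\U)\|\big):\|\U\|=1,\ G(\U)\ne\O\big\}$$
has dimension at most $N-1$. Hence $\overline\Theta\setminus\Theta$ has dimension at most $N-2$ \cite[Proposition 2.8.13]{BCR}. So for almost every $\B$, neither of $\pm\B/\|\B\|$ is the second component of a point of $\overline\Theta\setminus\Theta$. Fix such a $\B$. We claim that for each $c>0$,
\begin{equation}\label{bounded}
\{\A:\langle\B,\A\rangle=1,\ 0<T(\A)\le c,\ F(\A)\in\operatorname{span}(\A,\B)\}\ \text{ is bounded.}
\end{equation}
Otherwise, take points $\A_l$ of this set with $\|\A_l\|\to\infty$ and $\U_l=\A_l/\|\A_l\|\to\U$. Then $\langle\B,\U_l\rangle\to0$, and $T(\U_l)\to0$ through positive values. As $T$ has finitely many critical values on the sphere, $G(\U_l)\ne\O$ for large $l$. The tensor $G(\U_l)$ lies in $\operatorname{span}(\U_l,\B)$ and is orthogonal to $\U_l$, so it is a multiple of $\B-\langle\B,\U_l\rangle\U_l$. Along a subsequence, its direction tends to $\pm\B/\|\B\|$. But $T(\U)=0$ implies $G(\U)=\O$, so the limiting pair lies in $\overline\Theta\setminus\Theta$. This contradiction proves (\ref{bounded}).

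\emph{Counting.} Let $\Delta_R=\{\A:\langle\B,\A\rangle=1,\ \|\A\|\le R\}$. By semialgebraic triviality \cite[Chapter 9]{BCR}, there is $R_0$ such that the inclusion $\Lambda\cap\Delta_R\subset\Lambda$ is a homotopy equivalence for all $R\ge R_0$. Choose a regular value $c>\max_{\Delta_{R_0}}h$. Then choose $R>R_0$ larger than the norms of all points of the set in (\ref{bounded}). Let $M_t=\Delta_R\cap\{h\le t\}$.

The restriction of $h$ to the boundary of $\Delta_R$ has no critical value in $(0,c]$. By Morse theory, for small $\epsilon>0$ the set $M_c$ is obtained from $M_\epsilon$, up to homotopy, by attaching one cell for each critical point in $M_c\setminus M_\epsilon$. For small $\epsilon$, the compact semialgebraic set $M_\epsilon$ deformation retracts onto $M_0=\Lambda\cap\Delta_R$. Hence $\B$ has at least $\beta(M_c,M_0)$ roots.

Every reduced homology class of $M_0$ comes from $\Lambda\cap\Delta_{R_0}$, and this set lies in the convex set $\Delta_{R_0}\subset M_c$. So $\widetilde H_*(M_0)\to\widetilde H_*(M_c)$ is zero. The exact sequence of the pair gives $\beta(M_c,M_0)\ge\beta(\Lambda)-1$.
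\qed

A generic $\B$ need not have useful real symmetries. However, $\Sigma$ is invariant under the \emph{complex} orthogonal groups, although $T$ is not. This gives $\Lambda$ enough symmetries for (\ref{smith}).

\begin{theorem}\label{two}
Let $2\le m\le n$. Almost every $\B\in\R^{2\times m\times n}$ has at least $3^{\lfloor m/2\rfloor}$ cubic roots.
\end{theorem}
{\bf Proof} Let $W$ represent $\B$, so that $\langle\B,\A\rangle=\re\tr(\bar W^\top Z)$. For almost every $\B$, the complex symmetric matrix $\bar W\bar W^\top$ has distinct nonzero eigenvalues $\delta_1^2,\dots,\delta_m^2$. It is then diagonalized by a complex matrix $O_1$ with $O_1^\top O_1=I$. The rows of $\operatorname{diag}(\delta_j^{-1})O_1^\top\bar W$ are orthonormal for the standard bilinear form, so they extend to a complex $n\times n$ matrix $O_2$ with $O_2O_2^\top=I$. Thus $\bar W=O_1DO_2$, where $D$ is the $m\times n$ diagonal matrix with entries $\delta_j$.

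The linear map $Z\mapsto O_1^\top ZO_2^\top$ preserves $\Sigma$. It follows that $\Lambda\times(0,\infty)$ is homeomorphic to
$$\Sigma_+=\Big\{Z\in\Sigma:\re\sum_{j=1}^m\delta_jz_{jj}>0\Big\}.$$

Split $[m]$ into $\lfloor m/2\rfloor$ pairs and at most one singleton. For each part $I$, consider the involution which changes the signs of the rows and of the columns with indices in $I$. These involutions generate a $2$-group $K$ which preserves $\Sigma$ and $\Sigma_+$. A matrix is fixed by $K$ if and only if it vanishes outside the diagonal blocks $I\times I$. Such a matrix is in $\Sigma$ if and only if each block satisfies the equations of $\Sigma$. So a $1\times1$ block is zero, and each $2\times2$ block ranges over the union of the four lines (\ref{lines}).

For a pair $\{j,k\}$, the function $\delta_jz_{jj}+\delta_kz_{kk}$ takes the values $(\delta_j\pm\delta_k)/2\ne0$ on the matrices (\ref{lines}). Hence its real part is positive on four disjoint open half-planes, one in each line. The corresponding factor in Lemma \ref{prod} is therefore $3$. Since $\Sigma$ is contractible, (\ref{smith}) and Lemma \ref{prod} give
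$$\beta(\Lambda)-1=\beta(\Sigma,\Sigma_+)\ge\beta(\Sigma^K,\Sigma_+^K)=3^{\lfloor m/2\rfloor}.$$
Lemma \ref{morse} completes the proof.
\qed

\begin{corollary}\label{square}
Let $d,n\ge2$. There is a nonempty open subset of $\R^{d\times n\times n}$ in which every tensor has at least $3^{\lfloor n/2\rfloor}$ cubic roots.
\end{corollary}
{\bf Proof} For $\A\in\R^{2\times n\times n}$, let $L_\A(Y)=A_1Y^\top A_1+A_2Y^\top A_2$. This linear map is invertible for $(A_1,A_2)=(I,0)$, and hence for almost every $\A$. The image under $F$ of the exceptional set has lower dimension. So we may choose $\B\in\R^{2\times n\times n}$ with at least $3^{\lfloor n/2\rfloor}$ roots $\A$, at each of which both $DF(\A)$ and $L_\A$ are invertible. Add $d-2$ zero slices to $\B$ and to these roots. By (\ref{slice}), the derivative of $F$ at an enlarged root is the direct sum of $DF(\A)$ and $d-2$ copies of $L_\A$. The inverse function theorem gives the conclusion.
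\qed

\subsection{The $2\times2\times2$ Case}

Let $\B_0\in\R^{2\times2\times2}$ be the symmetric tensor of \cite[Example 6.4]{QHZC}. Its nonzero entries are $b_{111}=-1$ and $b_{122}=b_{212}=b_{221}=1$. It is represented by $-2\uu\uu^\top\in\Sigma$, so it has no cubic root by Theorem \ref{none}.

\begin{proposition}\label{sharp}
Every tensor in some neighbourhood of $\B_0$ in $\R^{2\times2\times2}$ has at most three cubic roots, and none of them is symmetric.
\end{proposition}
{\bf Proof} Use the orthonormal coordinates $\z=(z_0,z_1,z_2,z_3)\in\C^4$ given by
$$Z=z_0\,\uu\uu^\top+\bar z_1\,\uu\bar\uu^\top+\bar z_2\,\bar\uu\uu^\top+z_3\,\bar\uu\bar\uu^\top.$$
Then $\B_0=(-2,0,0,0)$, and $\Sigma$ is the union of the four axes. Only the $z_0$-axis contains nonzero symmetric tensors. Indeed, $Z$ is not a symmetric matrix on the $z_1$- and $z_2$-axes, while on the $z_3$-axis we have $a_{21k}=-a_{12k}$, and these entries do not all vanish.

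By (\ref{complex}), $T=2\sum_{j<l}|z_jz_l|^2+4\re(z_0z_1z_2z_3)$. By (\ref{grad}), the coordinates of $F(\z)$ are
$$w_j=z_j\sum_{l\ne j}|z_l|^2+\prod_{l\ne j}\bar z_l.$$
Fix $j$. When $z_j\ne0$, put $\zeta=z_j/|z_j|^4$ and $\y=(|z_j|^2z_l)_{l\ne j}$. These determine $\z$. For $\{j,l,p,q\}=\{0,1,2,3\}$, we have
\begin{equation}\label{chart}
\begin{aligned}
w_j&=\zeta\|\y\|^2+|\zeta|^2\bar y_l\bar y_p\bar y_q,\\
w_l&=y_l+\bar\zeta\bar y_p\bar y_q+|\zeta|^2y_l\big(|y_p|^2+|y_q|^2\big).
\end{aligned}
\end{equation}

Consider a sequence of points $\z$ with $F(\z)\to\B_0$. As $\B_0$ has no root, $\|\z\|\to\infty$, and so $F(\z/\|\z\|)\to0$. Along a subsequence, $\z/\|\z\|$ tends to a point on an axis, say the $z_j$-axis. Then $\zeta\to0$ and $|\zeta|\,\|\y\|\to0$. By (\ref{chart}), $(w_l)_{l\ne j}=\y+o(\|\y\|)$. Hence $\y$ is bounded and $w_j\to0$. Thus $j\ne0$, and $(\zeta,\y)\to(0,(-2,0,0))$.

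Since $j\neq0$, the sequence cannot consist of symmetric tensors. Moreover, the smooth map (\ref{chart}) has an invertible derivative at $(0,(-2,0,0))$, so it is injective nearby. If tensors tending to $\B_0$ had four distinct roots each, then along a subsequence two of the roots would have the same $j\in\{1,2,3\}$. This contradicts injectivity.
\qed

Hence almost every tensor near $\B_0$ has exactly three cubic roots, and Theorem \ref{two} is sharp for $m=n=2$. Also, $F$ preserves symmetry \cite[Proposition 6.3]{QHZC}, but its restriction to symmetric $2\times2\times2$ tensors misses an open set of them. So Theorem \ref{exist} does not extend to symmetric roots, and odd degree alone would not suffice in Proposition \ref{odd}.

\section{Tensors with One Large Dimension}

For $\A\in\R^{d\times m\times n}$, let $\hat A\in\R^{d\times mn}$ be its first unfolding, with columns indexed by $[m]\times[n]$. For a real symmetric $mn\times mn$ matrix $X$, the partial transpose $X^\Gamma$ is defined by
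$$X^\Gamma_{(p,q),(j,k)}=X_{(j,q),(p,k)}.$$
The map $X\mapsto X^\Gamma$ is a self-adjoint involution on the symmetric matrices. By (\ref{cube}), the first unfolding of $\A^3$ is
\begin{equation}\label{unfold}
\hat A\,(\hat A^\top\hat A)^\Gamma.
\end{equation}
Let $\Omega$ be the cone of positive definite $mn\times mn$ matrices, and put
$$\psi(X)=\langle X,X^\Gamma\rangle,\qquad\Omega_-=\{X\in\Omega:\psi(X)<0\}.$$

\begin{lemma}\label{betti}
We have $\beta(\Omega,\Omega_-)\ge3^{\lfloor m/3\rfloor\lfloor n/3\rfloor}$.
\end{lemma}
{\bf Proof} Split each of $[m]$ and $[n]$ into ordered triples and at most two singletons. Sign changes of the coordinates of $\R^m$ and $\R^n$ act on $X$ by conjugation, and preserve $\Omega$ and $\psi$. Let $K$ be generated by the following sign changes:
\begin{itemize}
\item that of one part of $[m]$, or of one part of $[n]$;
\item for $r=1,2,3$, that of the $r$th elements of all triples, in $[m]$ and $[n]$ simultaneously.
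\end{itemize}
A $K$-fixed matrix is block diagonal, with one block for each product $I\times J$ of parts, and $\psi$ is the sum of its values on the blocks. By (\ref{smith}) and Lemma \ref{prod}, it suffices to bound the factor of each block.

If $I$ or $J$ is a singleton, then the block is diagonal and $\psi>0$ on it. Its factor is $1$.

Suppose that $I$ and $J$ are triples, and identify both with $[3]$. The fixed blocks are the local diagonal orthogonal invariant matrices of \cite{SN21}. Such a block is the direct sum of a positive definite matrix $Y=(y_{pj})$ on the indices $(1,1),(2,2),(3,3)$, and of positive definite matrices
$$\begin{pmatrix}u_{pj}&c_{pj}\\c_{pj}&v_{pj}\end{pmatrix}$$
on the indices $(p,j),(j,p)$, for $p<j$. The partial transpose fixes the diagonal and exchanges $c_{pj}$ with $y_{pj}$. Since $u_{pj}^2+v_{pj}^2\ge2c_{pj}^2$, we get
$$\psi=\sum_py_{pp}^2+\sum_{p<j}\big(u_{pj}^2+v_{pj}^2+4c_{pj}y_{pj}\big)\ge\sum_py_{pp}^2-2\sum_{p<j}y_{pj}^2.$$
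If $y_{12}=0$, then $y_{33}>y_{13}^2/y_{11}+y_{23}^2/y_{22}$. Hence
$$2(y_{13}^2+y_{23}^2)<2y_{33}\max\{y_{11},y_{22}\}\le\sum_py_{pp}^2,$$
and $\psi>0$. By symmetry, none of $y_{12},y_{13},y_{23}$ vanishes where $\psi<0$.

For $\sigma\in\{\pm1\}^3$, take $y_{pj}=\sigma_p\sigma_j$, $c_{pj}=-\sigma_p\sigma_j$ and $u_{pj}=v_{pj}=1$. This block is positive semidefinite and has $\psi=-3$. After adding a small multiple of the identity, it is positive definite and still has $\psi<0$. These blocks give four different sign patterns of $(y_{12},y_{13},y_{23})$. So the set $\{\psi<0\}$ has at least four components, and the factor is at least $3$.
\qed

\begin{theorem}\label{long}
Let $d\ge mn$. Every $\B\in\R^{d\times m\times n}$ with $\operatorname{rank}\hat B=mn$ has a cubic root. Almost every $\B\in\R^{d\times m\times n}$ has at least $3^{\lfloor m/3\rfloor\lfloor n/3\rfloor}$ cubic roots.
\end{theorem}
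{\bf Proof} Suppose that $\hat B$ has rank $mn$. Then $H=\hat B^\top\hat B$ is positive definite. On $\Omega$, put
$$a(X)=\tr(HX^{-1}),\qquad\varphi(X)=a(X)+\tfrac12\psi(X).$$
Then
$$\nabla\varphi(X)=X^\Gamma-X^{-1}HX^{-1}.$$
If $X$ is a critical point, define $\A$ by $\hat A=\hat BX^{-1}$. Then $\hat A^\top\hat A=X^\Gamma$, so (\ref{unfold}) equals $\hat AX=\hat B$. Thus $\A$ is a cubic root of $\B$. Since $\hat B$ is injective, different critical points give different roots.

We next check that Morse theory applies to $\varphi$. It tends to $+\infty$ at each boundary point of $\Omega$, so its sublevel sets are closed in the space of symmetric matrices. Suppose that $\varphi(X_l)$ is bounded and $(1+\|X_l\|)\|\nabla\varphi(X_l)\|\to0$. Then
$$\psi(X_l)-a(X_l)=\langle\nabla\varphi(X_l),X_l\rangle\to0.$$
As $a(X_l)+\psi(X_l)/2$ is bounded, so is $a(X_l)$. Since $H$ is positive definite, $X_l^{-1}$ is bounded. Then $X_l^\Gamma=\nabla\varphi(X_l)+X_l^{-1}HX_l^{-1}$ is bounded. So the $X_l$ stay in a compact subset of $\Omega$.

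This is Cerami's compactness condition; see \cite{BBF83}. It implies that the critical set in each band $\{-1\le\varphi\le c\}$ is compact. It also implies that, in the band and outside any neighbourhood of that set, the vector field $-\nabla\varphi/\|\nabla\varphi\|^2$ has at most linear growth. Its trajectories therefore cannot escape in finite time, and the usual deformation arguments hold.

For $X\notin\Omega_-$, we have $\varphi(X)>0$. For $X\in\Omega_-$, the function $\varphi(tX)=a(X)/t+t^2\psi(X)/2$ has negative derivative on $(0,\infty)$ and takes all real values. Hence all critical values of $\varphi$ are positive, and $\{\varphi\le-1\}$ is a deformation retract of $\Omega_-$. By Lemma \ref{betti},
$$\beta\big(\Omega,\{\varphi\le-1\}\big)\ge3^{\lfloor m/3\rfloor\lfloor n/3\rfloor}\ge1.$$
So $\varphi$ has a critical point, which proves the first assertion. If all critical points are nondegenerate, then the Morse inequalities give at least $3^{\lfloor m/3\rfloor\lfloor n/3\rfloor}$ of them.

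Finally, $X\,\nabla\varphi(X)\,X=XX^\Gamma X-H$. Thus all critical points are nondegenerate whenever $H$ is a regular value of the polynomial map $X\mapsto XX^\Gamma X$. By Sard's theorem, this holds for almost every $H$. The map $\hat B\mapsto\hat B^\top\hat B$ is a submersion at matrices of rank $mn$, so it holds for almost every $\B$.
\qed

For instance, almost every $n^2\times n\times n$ tensor has at least $3^{\lfloor n/3\rfloor^2}$ cubic roots. The rank condition cannot simply be dropped: after permuting the modes, Theorem \ref{none} gives $d\times2\times n$ tensors without a root for all $d,n\ge2$.

\section{Final Remarks}

Both cubic root questions of \cite{QHZC} have negative answers as they were posed, but they fail in different ways. Existence holds almost everywhere, for all dimensions. Uniqueness fails almost everywhere, by an exponential factor, for $2\times m\times n$ tensors with $m,n\ge2$, and for $d\times m\times n$ tensors with $m,n\ge3$ and $d\ge mn$.

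For $n\times n\times n$ tensors with $n\ge3$, we have proved existence almost everywhere, and an exponential lower bound only on an open set. Does every such tensor have a cubic root? Does almost every one have more than one? We also do not know whether the bound in Theorem \ref{two} is attained on an open set beyond the $2\times2\times2$ case.

\end{document}
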